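# Moderate deviation expansion for variable-length quantum channel simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulating $n$ uses of a quantum channel to purified distance $e^{-na_n^2}$, with free entanglement and a message of fixed length, costs the capacity plus a correction proportional to $a_n$. For classical channels this correction disappears when only the expected message length is charged. We determine how much of it remains for quantum channels. For every finite-dimensional channel and every sequence with $\sqrt{\log n/n}\ll a_n\ll1$, we find the expected cost up to $o(a_n)$ per channel use, both for arbitrary inputs and for a known i.i.d. source. The mutual information variance is replaced by a residual variance, given by a single-letter convex problem in a Hardy space. It vanishes exactly when the relevant reference–output states commute with the products of their marginals, and for extremal channels on arbitrary inputs it equals the full variance. For a known source it lies between $1/\pi^2$ and $1/4$ times a quantum Fisher information, and both constants are optimal.

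## I. Overview

The quantum reverse Shannon theorem says that free entanglement and noiseless communication can replace a noisy channel $\mathcal N$, at a rate equal to its entanglement-assisted quantum capacity $C(\mathcal N)$ [1, 2]. At finite block length one pays more. Call a positive sequence $\{a_n\}$ *strictly moderate* if $a_n\to0$ and $na_n^2/\log n\to\infty$. For such sequences, Ramakrishnan, Tomamichel and Berta [3, Theorem V.3] showed that the communication needed to simulate $\mathcal N^{\otimes n}$ with error $\varepsilon_n=e^{-na_n^2}$ is

$$\frac1n q^\star_{\varepsilon_n}(\mathcal N^{\otimes n})=C(\mathcal N)+a_n\sqrt{V_{\max}(\mathcal N)}+o(a_n).\tag{1}$$

Here $V_{\max}$ is the largest mutual information variance of a capacity-achieving input. Berta and Cheng [4] recently obtained the expansion at constant error. They, and Fang and Song [5], also settled the corresponding coding problem.

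These results fix the length of the message. For a classical channel, that restriction is the only reason for the second term in Eq. (1): exact simulation is possible with an expected length within $O(\log n)$ of $n$ times the capacity [6, 7]. We ask *which part of the moderate deviation term survives variable-length coding for a quantum channel.*

Variable length is known to be less effective for quantum tasks. Koashi and Imoto [8] showed this for error-free compression. Anshu, Garg, Harrow and Yao [9], in the work closest to ours, constructed channels whose one-shot expected simulation cost far exceeds their capacity. Simulation under a stricter distance measure was recently studied in [10]. We are not aware of an earlier expansion of the expected cost beyond first order for general quantum channels.

Our main result (Theorem III.3) is that, for every finite-dimensional channel and every strictly moderate sequence, the least expected cost is

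$$\frac1n\bar q_{\varepsilon_n}(\mathcal N^{\otimes n})=C(\mathcal N)+a_n\sqrt{W_{\max}(\mathcal N)}+o(a_n),\tag{2}$$

with a single-letter *residual variance* $W_{\max}\le V_{\max}$. We prove the analogous expansion for a known i.i.d. source. Two message lengths suffice to attain both.

As an example, let $\mathcal N$ map a classical bit to one of two mixed qubit states with Bloch vectors $(\pm b_1,0,b_3)$, where $b_1,b_3>0$. Let $e^\beta>1$ be the ratio of the two eigenvalues of either state. Then

$$W_{\max}(\mathcal N)=\frac{2\beta\coth(\beta/2)}{\pi^2\sum_{k\in\mathbb Z}\operatorname{sech}^2(\pi^2k/\beta)}\;J,\qquad J=b_1^2\operatorname{artanh}^2b_3 .\tag{3}$$

The factor $J$ has a simple meaning. The sender can choose the message length by measuring the environment of the channel, and $J$ is the part of the variance that no observable of the environment predicts. It is a quarter of a quantum Fisher information. One might therefore expect the answer to be $J$, but the optimal protocol does better. The prefactor in Eq. (3) tends to $1$ for nearly pure outputs and to $4/\pi^2$ for very noisy ones.

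The method may be useful elsewhere. Both halves of the proof apply the subharmonicity of $\log\|f(z)\|$ to $n$-fold tensor powers of single-copy analytic functions. The functions needed for achievability and for the converse solve dual convex problems, which is why the bounds meet. The interpolation inequality goes back to Hirschman [11], and we learned its use in quantum information from [12, 13].

Section II fixes notation. Section III defines the task and states the expansion, Section IV evaluates the residual variance, and Section V concludes. The longer proofs are in Appendices A–C.

## II. Notation

### A. States and channels

All registers are finite-dimensional. Logarithms are natural, so costs are converted to qubits by dividing by $\log2$. Powers and logarithms of positive operators are taken on the support. We write $\mathcal S(A)$ for the states on $A$, $\|\cdot\|$ for the norm of a vector or the operator norm, and $\|\cdot\|_p$ for Schatten norms. For a vector $u$, the marginal of $|u\rangle\langle u|$ on $X$ is $u_X$.

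The purified distance of two states is $P(\rho,\sigma)=(1-\|\sqrt\rho\sqrt\sigma\|_1^2)^{1/2}$. For channels, $P(\mathcal E,\mathcal F)$ is the largest purified distance between the outputs on a common input with a reference [3].

Fix a channel $\mathcal N_{A\to B}$ with Stinespring isometry $U:A\to BE$ and complementary channel $\mathcal N^c$. We choose $B$ and $E$ so that $\mathcal N(\mathbb 1)$ and $\mathcal N^c(\mathbb 1)$ are invertible. For $\phi\in\mathcal S(A)$, put $|\phi\rangle=\sum_i|i\rangle_R\otimes\phi^{1/2}|i\rangle_A$ and $\psi=U|\phi\rangle$. The marginals of $\psi$ are $\rho_{RB},\rho_E$, and so on. With $S$ the von Neumann entropy, let

$$I(\phi)=I(R:B)_\rho=S(R)+S(B)-S(E).$$

Then $C(\mathcal N)=\frac12\max_\phi I(\phi)$, and $\Pi(\mathcal N)$ is the set of maximizers.

As in [4, 5], we represent the information density by an observable on the purification:

$$L=\log\rho_E-\log\rho_R-\log\rho_B-I(\phi),\qquad \ell=L\psi .\tag{4}$$

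We have $\langle\psi,\ell\rangle=0$, and $\|\ell\|^2=V(R:B)_\rho$ is the mutual information variance. The centred part of $L$ acting on $RB$ is $K=-\log\rho_R-\log\rho_B-S(R)-S(B)$. For Hermitian $Z$ on $E$, the number $\langle\ell,Z\psi\rangle$ is real, because $\operatorname{Tr}\rho_E[\log\rho_E,Z]=0$.

### B. De Finetti states

We write $\mathrm{poly}(n)$ for polynomially bounded factors. For strictly moderate sequences these are $e^{o(na_n^2)}$. Let $\Sigma_{X^n}=\int\tau^{\otimes n}d\tau$, with the Hilbert–Schmidt measure on $\mathcal S(X)$. We use the following facts.

1. Every permutation-invariant state is at most $\mathrm{poly}(n)\,\Sigma_{X^n}$ [14].
2. By Schur–Weyl duality, $\Sigma_{X^n}$ commutes with every permutation-invariant operator.
3. By Carathéodory's theorem, $\Sigma_{X^n}$ is a mixture of $\mathrm{poly}(n)$ tensor powers.
4. For permutation-covariant channels on $A^n$, the distance $P(\mathcal E,\mathcal F)$ is at most $\sqrt2(n+1)^{(|A|^2-1)/2}$ times the distance of their outputs on a purification of $\Sigma_{A^n}$ [3, Appendix B].

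### C. Analytic functions

Let $H^2\subset L^2(\mathbb R)$ be the Hardy space of the upper half-plane. The orthogonal projection onto it is

$$(\mathsf P_+w)(z)=\frac1{2\pi i}\int\frac{w(t)}{t-z}\,dt ,\tag{5}$$

applied componentwise to vector-valued functions. For real $w$ we have $\operatorname{Re}\mathsf P_+w=w/2$ on $\mathbb R$ and $2\|\mathsf P_+w\|_{L^2}^2=\|w\|_{L^2}^2$. We put

$$\Gamma=(-\tfrac12,\tfrac12),\qquad p_y(t)=\frac{y}{\pi(y^2+t^2)},\qquad \mathsf b_y(z)=\frac{iy-z}{iy+z}\qquad(y>0).$$

Thus $\mathsf b_y(iy)=0$. For real $t$ we have $|\mathsf b_y(t)|=1$ and $|\mathsf b_y(t)-1|\le2|t|/y$.

Let $f$ be a bounded analytic function from the upper half-plane to a finite-dimensional normed space, continuous up to $\mathbb R$ except at finitely many points. Since $\log\|f\|$ is subharmonic,

$$\log\|f(iy)\|\le\int p_y(t)\log\|f(t)\|\,dt .\tag{6}$$

Finally, Laplace inversion for the standard normal distribution function $\Phi$ gives, for $b,s>0$,

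$$\Phi(x/b)=\frac1{2\pi}\int e^{\zeta x+b^2\zeta^2/2}\,\frac{d\xi}{\zeta},\qquad\zeta=s+i\xi .\tag{7}$$

## III. Variable-length channel simulation

### A. Task

**Definition III.1 (Variable-length simulation).** Let $Q_k$ be a register of $k$ qubits. A protocol consists of:

1. A resource state $\omega_{A_0B_0}$.
2. An encoding instrument $\{\mathcal E_k:AA_0\to Q_k\}_k$ with finitely many outcomes.
3. Decoding channels $\mathcal D_k:Q_kB_0\to B$.

It implements $\mathcal T=\sum_k\mathcal T_k$, where $\mathcal T_k=\mathcal D_k\circ\mathcal E_k(\,\cdot\otimes\omega)$. Its expected cost on the input $\phi$ is $\sum_k\operatorname{Tr}\mathcal T_k(\phi)\,\log|Q_k|$.

For *arbitrary inputs*, $\bar q_\varepsilon(\mathcal N)$ is the infimum of the largest expected cost, over protocols with $P(\mathcal T,\mathcal N)\le\varepsilon$. For a *known source* $\phi$, $\bar q_\varepsilon(\mathcal N,\phi)$ is the infimum of the expected cost on $\phi$, over protocols whose output on $|\phi\rangle$ is within purified distance $\varepsilon$ of $\rho_{RB}$.

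The receiver learns $k$ for free. This only strengthens our converse. Our protocols use two lengths, which one extra flag would distinguish.

### B. Moderate deviation expansion

**Definition III.2 (Residual variance).** Let $\phi\in\mathcal S(A)$, and let $\mathcal Z$ be a real vector space of Hermitian operators on $E$ with mean zero in $\rho_E$. Define

$$W_{\mathcal Z}(\phi)=\inf\ 2\|\mathsf P_+w\|_{L^2}^2,\qquad w(t)=s(t)\,\ell+Z(t)\,\psi .\tag{8}$$

The infimum is over probability densities $s\in L^2(\Gamma)$ and functions $Z\in L^2(\Gamma;\mathcal Z)$, both extended by zero outside $\Gamma$. We use the spaces

$$\mathcal Z_\phi=\{Z=Z^\dagger:\operatorname{Tr}\rho_EZ=0\},\qquad\mathcal Z_{\mathcal N}=\{Z=Z^\dagger:U^\dagger ZU=0\},$$

and set $W(R:B)_\rho=W_{\mathcal Z_\phi}(\phi)$ and $W_{\max}(\mathcal N)=\max_{\phi\in\Pi(\mathcal N)}W_{\mathcal Z_{\mathcal N}}(\phi)$.

**Theorem III.3 (Variable-length moderate deviation).** *Let $\mathcal N$ be a finite-dimensional quantum channel, and let $\varepsilon_n=e^{-na_n^2}$ for a strictly moderate sequence $\{a_n\}$. Then*

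$$\frac1n\bar q_{\varepsilon_n}(\mathcal N^{\otimes n})=C(\mathcal N)+a_n\sqrt{W_{\max}(\mathcal N)}+o(a_n),$$

*and for every $\phi\in\mathcal S(A)$,*

$$\frac1n\bar q_{\varepsilon_n}(\mathcal N^{\otimes n},\phi^{\otimes n})=\frac12I(R:B)_\rho+a_n\sqrt{W(R:B)_\rho}+o(a_n).$$

**Remark III.4.** The condition $na_n^2\to\infty$ alone would not suffice. Take $\varepsilon_n=n^{-1/8}$ and a known source with $I(\phi)>0$. A fixed-length protocol with error $\varepsilon_n/2$ has rate $I(\phi)/2+O(a_n)$ [3, Theorem III.6]. Sending nothing with probability $\varepsilon_n^2/4$ keeps the error at most $\varepsilon_n$, and it lowers the expected rate by an amount of order $n^{-1/4}\gg a_n$.

### C. Technical tools

We treat both settings together. Let $\mathfrak S=\mathcal S(A)$ for arbitrary inputs. For a known source let $\mathfrak S=\{\phi\}$, and shrink $A,B,E$ to the supports of $\phi,\rho_B,\rho_E$. This changes neither the cost nor $W(R:B)_\rho$, since compressing $Z$ to the support of $\rho_E$ applies an orthogonal projection to $w$.

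In both settings, let $I^\star$ be the maximum of $I$ on $\mathfrak S$ and let $\Pi$ be the set of maximizers. Put

$$\mathcal Z=\{Z=Z^\dagger:\operatorname{Tr}\mathcal N^c(\phi)Z=0\ \text{ for all }\phi\in\mathfrak S\},\qquad W=\max_{\phi\in\Pi}W_{\mathcal Z}(\phi).$$

The first tool generates the information densities of all optimal inputs from one family of operators.

**Lemma III.5 (Common information density).** *There are invertible states $\alpha$ on $A$ and $\sigma$ on $B$ such that, with $\alpha_E=\mathcal N^c(\alpha)$ and*

$$U(\zeta)=e^{-\zeta I^\star}(\sigma^{-\zeta}\otimes\alpha_E^{\zeta})\,U\alpha^{-\zeta},$$

*the following hold.*

*(a) $\operatorname{Tr}\phi\,U^\dagger U'(0)\le0$ for all $\phi\in\mathfrak S$.*

*(b) $U(\zeta)|\phi\rangle=e^{\zeta L}\psi$ for all $\phi\in\Pi$ and $\zeta\in\mathbb C$.*

*(c) $\Pi$ is compact and convex, and $\mathcal N^c$ is injective on it.*

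*(d) For $\phi\in\Pi$, shrinking $A,B,E$ to the supports of $\phi,\rho_B,\rho_E$ leaves $W_{\mathcal Z}(\phi)$ unchanged.*

*(e) If $\mathfrak S=\mathcal S(A)$ and $\phi\in\Pi$ is invertible, then $\langle Y\psi,\ell\rangle=0$ for every operator $Y$ on $R$.*

By (b), the function in Eq. (8) is $w(t)=(s(t)U'(0)+Z(t)U)|\phi\rangle$. Hence $\|\mathsf P_+w\|^2_{L^2}$ is affine in $\phi\in\Pi$. In particular $W_{\mathcal Z}$ is upper semicontinuous on $\Pi$, and its maximum is attained.

The second tool is a form of the convex-split protocol [15]. Call a vector $u$ on $RBE$ *$\lambda$-dominated* if $u_{RB}\preceq\lambda\,\tau_R\otimes\tau_B$ for some states $\tau_R,\tau_B$.

**Lemma III.6 (One-shot transfer).** *Let $u$ be a $\lambda$-dominated unit vector, with $BE$ held by the sender, and let $\delta\in(0,1)$. With free entanglement and a fixed-length message of cost $\frac12\log\lambda+2\log\frac1\delta+O(1)$, the receiver can obtain a register $B$ whose joint state with $R$ is within purified distance $\delta$ of $u_{RB}$.*

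Both lemmas are proved in Appendix C.

### D. Proof of Theorem III.3

Let $\{a_n\}$ be strictly moderate. The next two propositions hold in both settings and are proved in Appendices A and B.

**Proposition III.7 (Achievability).** *For every $\kappa'>2\sqrt W$ there is $c>0$ such that, for large $n$, some protocol with error at most $\varepsilon_n$ uses only two messages, of costs*

$$\tfrac12(nI^\star+\kappa'na_n)+O(na_n^2)\qquad\text{and}\qquad O(n).$$

*On every allowed input, the second is sent with probability at most $e^{-cna_n^2}$.*

**Proposition III.8 (Converse).** *Let $\phi\in\Pi$ attain $W$. For every real $\kappa<2\sqrt W$ there is $c>0$ such that, for large $n$, every protocol with error at most $\varepsilon_n$ satisfies*

$$\Pr\big[\log|Q_k|\le\tfrac12(nI^\star+\kappa na_n)\big]\le e^{-cna_n^2}\qquad\text{on the input }\phi^{\otimes n}.$$

**Proof of Theorem III.3.** Strict moderateness gives $ne^{-cna_n^2}\to0$. The propositions therefore place the optimal expected cost between $\frac12(nI^\star+\kappa na_n)-o(1)$ and $\frac12(nI^\star+\kappa'na_n)+o(na_n)$. Let $\kappa$ and $\kappa'$ tend to $2\sqrt W$. ∎

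## IV. The residual variance

### A. Comparison with the Fisher information

Let $J_{\mathcal Z}(\phi)=\min_{Z\in\mathcal Z}\|\ell+Z\psi\|^2$. This is the least mean square error with which an observable in $\mathcal Z$ predicts $L$.

**Proposition IV.1 (Two-sided bound).** *For all $\phi$ and $\mathcal Z$ as in Definition III.2,*

$$\frac4{\pi^2}J_{\mathcal Z}(\phi)\le W_{\mathcal Z}(\phi)\le J_{\mathcal Z}(\phi)\le V(R:B)_\rho .$$

**Proof.** Constant $s$ and $Z$ give the middle inequality, and $Z=0$ gives the last.

For the first, let $\ell_0=\ell+Z_0\psi$ be optimal. Then $\operatorname{Re}\langle\ell_0,Z\psi\rangle=0$ for $Z\in\mathcal Z$, and $\operatorname{Re}\langle\ell_0,\ell\rangle=J_{\mathcal Z}$. The function $h(z)=\operatorname{artanh}(2z)/(2z)$ lies in $H^2$. It is real and at least $1$ on $\Gamma$, and $|\operatorname{Im}h(t)|=\pi/(4|t|)$ elsewhere on $\mathbb R$. Hence $\|h\|_{L^2}^2=2\|\operatorname{Im}h\|_{L^2}^2=\pi^2/2$. For every admissible $w$,

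$$J_{\mathcal Z}\le\operatorname{Re}\langle h\ell_0,w\rangle=\operatorname{Re}\langle h\ell_0,\mathsf P_+w\rangle\le\pi\sqrt{J_{\mathcal Z}/2}\;\|\mathsf P_+w\|_{L^2},$$

where the first step uses that $s$ is a probability density and the last is the Cauchy–Schwarz inequality. ∎

Now consider a known source, and write $J=J_{\mathcal Z_\phi}(\phi)$. The term $\log\rho_E+S(E)$ of $L$ can be absorbed into $Z$. The condition $\operatorname{Tr}\rho_EZ=0$ can be dropped, since a component along $\psi$ only increases the norms in question. Identifying $\psi$ with the matrix $\rho_{RB}^{1/2}$, we may thus take $w=sK\rho_{RB}^{1/2}+\rho_{RB}^{1/2}Z$ with arbitrary Hermitian $Z$.

We work in an eigenbasis of $\rho_{RB}$, with eigenvalues $\lambda_i$, and omit pairs with $\lambda_i=\lambda_j=0$. For $x\in\mathbb C$ and $|h|<1$,

$$\min_{z\in\mathbb C}\Big\{(1+h)\big|x\sqrt{\lambda_j}+z\sqrt{\lambda_i}\big|^2+(1-h)\big|x\sqrt{\lambda_i}+z\sqrt{\lambda_j}\big|^2\Big\}=\frac{(1-h^2)(\lambda_i-\lambda_j)^2|x|^2}{(1+h)\lambda_i+(1-h)\lambda_j}.\tag{9}$$

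Pairing the entries $(i,j)$ and $(j,i)$ and taking $h=0$ gives

$$J=\frac12\sum_{i,j}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j}|K_{ij}|^2 .\tag{10}$$

So $4J$ is the quantum Fisher information of $\rho_{RB}$ for the generator $\log(\rho_R\otimes\rho_B)$. This variational description of the Fisher information is known from metrology [16].

**Corollary IV.2 (The two extremes).**

*(i) $W(R:B)_\rho=0$ if and only if $[\rho_{RB},\rho_R\otimes\rho_B]=0$. Likewise, $W_{\max}(\mathcal N)=0$ if and only if this holds for every capacity-achieving input.*

*(ii) If $\rho_{RB}$ is pure, then $W(R:B)_\rho=V(R:B)_\rho$. If $\mathcal N$ is an extreme point of the set of channels, then $W_{\max}(\mathcal N)=V_{\max}(\mathcal N)$.*

**Proof.** (i) The first claim follows from Proposition IV.1 and Eq. (10). For the second, necessity follows from $\mathcal Z_{\mathcal N}\subseteq\mathcal Z_\phi$. For sufficiency, assume by Lemma III.5(d) that $\phi$ is invertible. Since $J=0$, we have $\ell=Z\psi$ for a Hermitian $Z$ on $E$. Lemma III.5(e) then gives $U^\dagger ZU=0$, so $J_{\mathcal Z_{\mathcal N}}(\phi)=0$.

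(ii) If $\mathcal Z=\{0\}$, then Eq. (8) equals $\inf_s\|s\|_{L^2}^2\|\ell\|^2=\|\ell\|^2$. For pure $\rho_{RB}$ we may take $E$ trivial, so $\mathcal Z_\phi=\{0\}$. For an extremal channel, the products $K_i^\dagger K_j$ of a minimal set of Kraus operators are linearly independent [17], so $\mathcal Z_{\mathcal N}=\{0\}$. ∎

Thus variable length removes the moderate deviation term of a classical channel and leaves that of the amplitude damping channel unchanged.

### B. A closed form

**Proposition IV.3 (One spectral ratio).** *Let $0<\beta<\infty$. Suppose that $K_{ij}\ne0$ and $\lambda_i\neq\lambda_j$ together imply $\lambda_i/\lambda_j=e^{\pm\beta}$. Then*

$$W(R:B)_\rho=\frac{2\beta\coth(\beta/2)}{\pi^2N_\beta}\,J,\qquad N_\beta=\sum_{k\in\mathbb Z}\operatorname{sech}^2(\pi^2k/\beta).$$

**Proof.** We use the classical diagonalization of the finite Hilbert transform [18]. Substitute $t=\frac12\tanh\pi u$, and put $\tilde w(u)=w(t(u))\sqrt{t'(u)}$. The compression of $2\mathsf P_+$ to $L^2(\Gamma)$ becomes the identity plus the principal-value convolution with $i/\sinh\pi u$. Its Fourier multiplier is $1+\tanh(\nu/2)$.

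Pair the entry $(i,j)$ at frequency $\nu$ with the entry $(j,i)$ at frequency $-\nu$, and minimize over $Z$ using Eq. (9) with $h=\tanh(\nu/2)$. What remains is the quadratic form in $\tilde s$ with the non-negative multiplier

$$J\,\frac{1-h^2}{1-h^2\tanh^2(\beta/2)}=\frac{2J\cosh^2(\beta/2)}{\cosh\nu+\cosh\beta}.$$

Its convolution kernel is $J\coth(\beta/2)\sin\beta u/\sinh\pi u$. In terms of the probability measure $d\mu(u)=s(t)\,dt$, we get

$$W(R:B)_\rho=\frac2\pi J\coth\frac\beta2\;\inf_\mu\mathsf E(\mu,\mu),\qquad\mathsf E(\mu,\mu')=\iint\frac{\cosh\pi u\,\cosh\pi u'\,\sin\beta(u-u')}{\sinh\pi(u-u')}\,d\mu(u)\,d\mu'(u').$$

Let $\mu^\star$ give mass $\operatorname{sech}^2(\pi u_k)/N_\beta$ to each point $u_k=k\pi/\beta$, $k\in\mathbb Z$. By Lemma C.1, $\mathsf E(\delta_u,\mu^\star)\ge\beta/(\pi N_\beta)$ for all real $u$, with equality at every $u_k$. Since $\mathsf E$ is positive semidefinite,

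$$\mathsf E(\mu,\mu)\ge2\mathsf E(\mu,\mu^\star)-\mathsf E(\mu^\star,\mu^\star)\ge\frac{\beta}{\pi N_\beta}=\mathsf E(\mu^\star,\mu^\star).$$

Mollifications of $\mu^\star$ are admissible and approach this value, because $\cosh(\pi u)\,d\mu^\star$ is a finite measure and $\sin\beta u/\sinh\pi u$ is bounded and uniformly continuous. ∎

The ratio $W/J$ in Proposition IV.3 tends to $4/\pi^2$ as $\beta\to0$ and to $1$ as $\beta\to\infty$.

The qubit channel of Section I with the maximally mixed input satisfies the hypothesis. Up to a constant, $K$ is the third Pauli matrix times $-\operatorname{artanh}b_3$, and Eq. (10) gives $J=b_1^2\operatorname{artanh}^2b_3>0$. Every $\beta$ occurs, so both constants in $\frac4{\pi^2}J\le W\le J$ are optimal.

For this channel the value is the same for arbitrary inputs, as claimed in Eq. (3). By symmetry and concavity the maximally mixed input achieves capacity. The register $E$ contains a copy of the input bit. Making $Z$ block diagonal in this bit and subtracting its mean in each block gives an element of $\mathcal Z_{\mathcal N}$, and acts on $w$ as an orthogonal projection. For such $Z$, Lemma III.5(b) shows that $\|\mathsf P_+w\|_{L^2}$ depends only on the diagonal of $\phi\in\Pi$. That diagonal is uniform, because all capacity-achieving inputs have the same output (see Appendix C).

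## V. Conclusion

We have found the expected cost of entanglement-assisted channel simulation in purified distance, in the low-error strictly moderate regime. Variable length removes the moderate deviation term exactly in the commuting case. Otherwise a residual variance remains, which for a known source is comparable to a quantum Fisher information.

Several questions are open. We have no closed form for Eq. (8) when several spectral ratios occur. At polynomially small errors the residual variance competes with the saving described in Remark III.4, and we have not determined the crossover. At exponentially small errors the overhead in Lemma III.6 affects the rate, so a sharper protocol may be needed.

## Appendix A: Proof of Proposition III.7

Write $a=a_n$, and fix $\kappa$ with $2\sqrt W<\kappa<\kappa'$. We split the purified output into a part that is cheap to send, a tail, and a negligible remainder. We then construct a test on $E^n$ that almost always passes and that suppresses the tail.

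**Step 1: a single-copy analytic function.** The objective in Eq. (8) is affine in $\phi\in\Pi$ and convex and continuous in $(s,Z)$. By Sion's minimax theorem, one pair $(s,Z)$ gives $2\|\mathsf P_+w\|_{L^2}^2<\kappa^2/4$ for all $\phi\in\Pi$. By approximation, take $s$ continuous and strictly positive on the closure of $\Gamma$, and $Z$ smooth with compact support in $\Gamma$. Multiply both by $2/\kappa$, so that

$$\int_\Gamma s=2/\kappa,\qquad 4\|\mathsf P_+w\|_{L^2}^2<2 .$$

The function $X=2\mathsf P_+Z$ is analytic, and it is bounded and continuous on the closed half-plane. It takes values in $\mathcal Z+i\mathcal Z$, and $X+X^\dagger=2Z$ on $\mathbb R$. For $\phi\in\Pi$ and an operator $X$ on $E$, define

$$m_\phi(t,X)=\begin{cases}\|X\psi\|^2+2s(t)\langle\ell,(X+X^\dagger)\psi\rangle+2s(t)^2\|\ell\|^2-2\kappa s(t),&t\in\Gamma,\\ \|X^\dagger\psi\|^2,&t\notin\Gamma.\end{cases}$$

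This is affine in $\phi$ by Lemma III.5(b). Outside $\Gamma$ we have $X(t)^\dagger=-X(t)$, and the functions $s$ and $\langle\ell,Z\psi\rangle$ are real. Expanding the square therefore gives

$$\int m_\phi(t,X(t))\,dt=4\|\mathsf P_+w\|_{L^2}^2-4<-2 .$$

Put $X_y=\mathsf b_yX$ and $\theta=\int_\Gamma p_y$. As $y\to\infty$, both $p_y/\theta$ and $\mathsf b_y$ tend to $1$ boundedly. By dominated convergence we can fix $y$ and $\eta\in(0,1)$ such that

$$\int p_y(t)\,m_\phi(t,X_y(t))\,dt\le-(2+3\eta)\theta\qquad\text{for all }\phi\in\Pi.\tag{A1}$$

Let $M(z)=(\mathbb 1+aX_y(z))^{\otimes n}$, so that $M(iy)=\mathbb 1$. Below, $\gamma>0$ is a sufficiently small constant, and $n$ is large depending on $\gamma$. Constants in $O(\cdot)$ do not depend on $\gamma$. All estimates are uniform in $t$ and in the inputs.

**Step 2: splitting the output.** For arbitrary inputs write $\Sigma_{A^n}=\sum_i\nu_i\phi_i^{\otimes n}$, with $\mathrm{poly}(n)$ terms. For a known source use the single term $\phi^{\otimes n}$. Let $\psi_i=U|\phi_i\rangle$ and

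$$\Psi=\sum_i\sqrt{\nu_i}\,|i\rangle\otimes\psi_i^{\otimes n},$$

where $|i\rangle$ belongs to the reference. Call $i$ *near* if $\|\phi_i-\phi_i^\star\|_1\le\gamma$ for some $\phi_i^\star\in\Pi$.

Expand $U(\zeta)^{\otimes n}=\sum_xe^{\zeta x}U_x$, a sum over $\mathrm{poly}(n)$ real numbers $x$. For real $r$, the operator $e^{rx}U_x$ is the long-time average over $\xi$ of $e^{-i\xi x}U(r+i\xi)^{\otimes n}$. Taking $r=0$ gives $\|U_x\|\le1$.

Now take $r=-\frac12$. The vector $\alpha_E^{-1/2}U|\alpha\rangle$ has marginal $\mathbb 1$ on $E$, so its marginal on $RB$ is at most $\mathbb 1$. Applying local unitaries and then $e^{I^\star/2}(\phi_i^{T}\otimes\sigma)^{1/2}$ to it gives $U(-\frac12+i\xi)|\phi_i\rangle$. Hence

$$\big(U_x|\phi_i\rangle^{\otimes n}\big)_{R^nB^n}\preceq e^{nI^\star+x}(\phi_i^T\otimes\sigma)^{\otimes n}.\tag{A2}$$

For near $i$, put $\Phi_x=\Phi\big((x-\kappa na)/\sqrt{\gamma n}\big)$ and

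$$b_i=\sum_x\Phi_xU_x|\phi_i\rangle^{\otimes n},\qquad u_i=\sum_{x\le\kappa'na}(1-\Phi_x)U_x|\phi_i\rangle^{\otimes n}.$$

The remainder $\psi_i^{\otimes n}-u_i-b_i$ has norm at most $\mathrm{poly}(n)\,e^{-(\kappa'-\kappa)^2na^2/(2\gamma)}$. This is at most $e^{-2na^2}$ when $\gamma$ is small.

For all other $i$, compactness gives $I(\phi_i)\le I^\star-3c_0$ with $c_0=c_0(\gamma)>0$. Put $b_i=0$. Let $u_i$ be $\psi_i^{\otimes n}$ after applying the entropy-typical projectors of width $c_0$ on $R^n$, $B^n$ and $E^n$. Then $u_i$ is $e^{nI^\star}$-dominated. The remainder is exponentially small in $n$ by the Chernoff bound. This is uniform in $i$, because $\operatorname{Tr}\tau^{1/2}$ is bounded on states of a fixed dimension.

Let $u=\sum_i\sqrt{\nu_i}|i\rangle u_i$ and $b=\sum_i\sqrt{\nu_i}|i\rangle b_i$. The marginal of a sum of $N$ vectors is at most $N$ times the sum of their marginals. With Eq. (A2) this gives

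$$\|\Psi-u-b\|\le e^{-2na^2},\qquad u\text{ is }\mathrm{poly}(n)\,e^{nI^\star+\kappa'na}\text{-dominated}.\tag{A3}$$

The operator $\Omega=b_{E^n}=\sum_i\nu_i(b_i)_{E^n}$ is permutation invariant, and its trace is at most $\mathrm{poly}(n)$.

**Step 3: the tail under $M(t)$.** Let $i$ be near and $t\in\Gamma$. Eq. (7) with $\zeta=as(t)+i\xi$ gives

$$M(t)b_i=\frac1{2\pi}\int e^{-\zeta\kappa na+\gamma n\zeta^2/2}\,v_\xi^{\otimes n}\,\frac{d\xi}\zeta,\qquad v_\xi=(\mathbb 1+aX_y(t))\,U(\zeta)|\phi_i\rangle .\tag{A4}$$

Since $U(i\xi)$ is an isometry, a Taylor expansion in $a$ yields

$$\|v_\xi\|^2=1+a\operatorname{Tr}\phi_iG_1(\xi)+a^2\operatorname{Tr}\phi_iG_2(\xi)+O(a^3),$$

where $G_1$ and $G_2$ are bounded and Lipschitz on $\mathbb R$. They have three properties.

- $\operatorname{Tr}\phi_iG_1(0)\le0$, by Lemma III.5(a) and the definition of $\mathcal Z$.
- $\operatorname{Tr}\phi_i^\star G_1(\xi)=0$ for all $\xi$, by Lemma III.5(b). Indeed, $e^{i\xi L}$ preserves both the mean of $L$ and the marginal of $\psi$ on $E$.
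- $\operatorname{Tr}\phi_i^\star G_2(0)=m_{\phi_i^\star}(t,X_y(t))+2\kappa s(t)$, by expanding $\|(\mathbb 1+aX_y)e^{asL}\psi\|^2$.

The first two imply

$$\operatorname{Tr}\phi_iG_1(\xi)\le\operatorname{Tr}(\phi_i-\phi_i^\star)\big(G_1(\xi)-G_1(0)\big)=O(\gamma|\xi|).$$

Once $a\le\gamma$, we therefore have

$$\log\|v_\xi\|^2\le a^2\big(m_{\phi_i^\star}(t,X_y(t))+2\kappa s(t)\big)+O(\gamma a^2+\gamma a|\xi|).$$

Insert this into Eq. (A4), use $|\zeta|\ge as(t)$, and evaluate the Gaussian integral. This gives

$$\log\|M(t)b_i\|^2\le na^2\big(m_{\phi_i^\star}(t,X_y(t))+O(\gamma)\big).\tag{A5}$$

We also note that, for every $\xi$, the normalized marginal of $v_\xi$ on $E$ is within $\gamma+O(a)$ of $\mathcal N^c(\phi_i^\star)$ in trace norm.

**Step 4: interpolation.** We claim that for every $\phi\in\mathfrak S$, with $\omega=\mathcal N^c(\phi)^{\otimes n}$,

$$\operatorname{Tr}\omega^{1-\theta}\Omega^\theta\le e^{-(2+2\eta)\theta na^2}.\tag{A6}$$

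Tomography and Hoeffding's inequality give a test $0\preceq\Lambda\preceq\mathbb 1$ on $E^n$ and a constant $c_1=c_1(\gamma)>0$ such that

$$\operatorname{Tr}\omega(\mathbb 1-\Lambda)\le e^{-c_1n},\qquad\operatorname{Tr}\tau^{\otimes n}\Lambda\le e^{-c_1n}\quad\text{whenever }\|\tau-\mathcal N^c(\phi)\|_1\ge\gamma .$$

Let $\vartheta(z)=\frac1{\pi i}\log\frac{2z-1}{2z+1}$. Its real part is $1$ on $\Gamma$ and $0$ on the rest of $\mathbb R$, and $\vartheta(iy)=\theta$. We apply Eq. (6), in Hilbert–Schmidt norm, to

$$f(z)=\omega^{(1-\vartheta(z))/2}\,\Lambda\,M(z)\,\Omega^{\vartheta(z)/2}.$$

Using $\|M(t)\|\le e^{O(na)}$ and $\operatorname{Tr}\mathcal N^c(\phi)X_y(t)=0$, we find

$$\|f(t)\|_2^2\le\sum_i\nu_i\|\Lambda M(t)b_i\|^2\qquad(t\in\Gamma),$$

$$\|f(t)\|_2\le\big(1+a^2\operatorname{Tr}\mathcal N^c(\phi)X_y(t)X_y(t)^\dagger\big)^{n/2}+e^{-c_1n/3}\qquad(t\notin\Gamma).$$

Call a near index *rejected* if $\|\mathcal N^c(\phi_i^\star)-\mathcal N^c(\phi)\|_1>3\gamma$. For such an index, Eq. (A4) and the last remark of Step 3 give $\|\Lambda M(t)b_i\|\le e^{-c_1n/3}$. If every near index is rejected, Eq. (6) shows that $\|f(iy)\|_2$ is exponentially small in $n$.

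Otherwise, let $\phi^\star=\phi_j^\star$ for some near index $j$ that is not rejected. By Lemma III.5(c), $\mathcal N^c$ is injective on the affine hull of $\Pi$. So $\|\phi_i^\star-\phi^\star\|_1=O(\gamma)$ for every near $i$ that is not rejected. Together with Eq. (A5), this gives for almost all real $t$

$$\log\|f(t)\|_2^2\le na^2\big(m_{\phi^\star}(t,X_y(t))+O(\gamma)\big).$$

By Eqs. (6) and (A1), in either case $\log\|f(iy)\|_2^2\le na^2\big(-(2+3\eta)\theta+O(\gamma)\big)$.

Applying Eq. (6) with $\mathbb 1-\Lambda$ in place of $\Lambda M(z)$ gives

$$\|\omega^{(1-\theta)/2}(\mathbb 1-\Lambda)\Omega^{\theta/2}\|_2\le\mathrm{poly}(n)\,e^{-(1-\theta)c_1n/2}.$$

Since $f(iy)=\omega^{(1-\theta)/2}\Lambda\Omega^{\theta/2}$, the triangle inequality proves Eq. (A6) for small $\gamma$.

**Step 5: the protocol.** We build the test from a universal state, as in [19]. The state $\Sigma=\Sigma_{E^n}$ commutes with $\Omega$ and with $\omega$. Let $T$ project onto the joint eigenspaces on which $\Omega\le e^{-(2+\eta)na^2}\Sigma$. Then

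$$\|Tb\|^2=\operatorname{Tr}T\Omega\le e^{-(2+\eta)na^2},$$

$$\operatorname{Tr}\omega(\mathbb 1-T)\le e^{(2+\eta)\theta na^2}\operatorname{Tr}\omega\Sigma^{-\theta}\Omega^\theta\le\mathrm{poly}(n)\,e^{-\eta\theta na^2},\tag{A7}$$

where the last step uses $\omega\preceq\mathrm{poly}(n)\Sigma$ and Eq. (A6).

The sender applies $U^{\otimes n}$ and measures $\{T,\mathbb 1-T\}$. On the second outcome she sends $B^n$ itself, padded so that the two lengths differ. On the first outcome she runs the protocol of Lemma III.6 for $Tu/\|Tu\|$, with $\delta=e^{-2na^2}$.

By Eqs. (A3) and (A7), we have $\|T\Psi-Tu\|\le2e^{-(1+\eta/2)na^2}$ and $\|T\Psi\|\to1$. A projector on $E^n$ preserves domination, so the short message has the stated cost. The target state is the sum of the marginals of $T\Psi$ and $(\mathbb 1-T)\Psi$. By joint concavity of the fidelity, the error on the input defining $\Psi$ is $O(e^{-(1+\eta/2)na^2})$. This completes the proof for a known source.

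For arbitrary inputs, conjugate the protocol with a shared uniformly random permutation. Since $\Psi$ is permutation invariant, concavity of the fidelity shows that its error does not increase. The new protocol is permutation covariant. By fact 4 of Section II B, its channel purified distance is at most $\mathrm{poly}(n)\,e^{-(1+\eta/2)na^2}\le\varepsilon_n$. By fact 1 and Eq. (A7), the long message has probability at most $\mathrm{poly}(n)\,e^{-\eta\theta na^2}$ on every input. ∎

## Appendix B: Proof of Proposition III.8

Write $a=a_n$, and let $c$ denote positive constants. We may restrict the inputs to the support of $\phi^{\otimes n}$, and follow the decoder by a channel that maps into the support of $\rho_B^{\otimes n}$ and fixes the states there. By Lemma III.5(d), we may thus assume that $\phi$, $\rho_B$ and $\rho_E$ are invertible.

If $W>0$ we may assume $\kappa>0$. Fix $\eta>0$ with $\kappa_1=\kappa+8\eta<2\sqrt W$. Call a message *short* if $2\log|Q_k|\le nI^\star+\kappa na$, and let $p$ be the probability of a short message. Let $K_n$ be the sum of $K$ over the $n$ copies, and let $\Theta_x$ be the spectral projector for $K_n>xna$.

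For arbitrary inputs, $\chi=U\varphi$ denotes any vector with $\varphi\in RA$ a unit vector and $\|\chi-\psi\|=O(a)$. For a known source, $\varphi=|\phi\rangle$ and $\chi=\psi$. All estimates are uniform in the protocol, and uniform in $\chi$ for any fixed implied constant.

**Step 1: the short messages define a filter.** We construct a contraction $M$ from $E^n$ to another register such that

$$\|M\psi^{\otimes n}\|\ge\sqrt p-e^{-cna^2},\qquad\|\Theta_{\kappa+4\eta}M\chi^{\otimes n}\|\le2\varepsilon_n .\tag{B1}$$

Let $\tilde U:A^n\to B^nE'$ dilate the protocol, with $k$ recorded in $E'$. By Uhlmann's theorem, the fidelity on an input is the maximum of the real part of the mean of $\tilde U^\dagger NU^{\otimes n}$ over contractions $N:E^n\to E'$. This is bilinear in $N$ and the input state. As in [20], the minimax theorem gives one $N$ such that $\tilde U$ and $NU^{\otimes n}$ differ by at most $\sqrt2\,\varepsilon_n$ on every allowed purified input.

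By Hoeffding's inequality there is a projector $P_E$ on $E^n$, of rank at most $e^{nS(E)+\eta na}$, with $\|(\mathbb 1-P_E)\psi^{\otimes n}\|\le e^{-cna^2}$. Let $P_{\rm sh}$ be the projector on $E'$ for short messages, and let $P'\preceq P_{\rm sh}$ project onto the range of $P_{\rm sh}NP_E$. Put $M=P'N$. Since $MP_E=P_{\rm sh}NP_E$, the first bound in Eq. (B1) follows from the triangle inequality.

For the second bound, let $v=P'\tilde U\varphi^{\otimes n}$. Then $\|v-M\chi^{\otimes n}\|\le\sqrt2\,\varepsilon_n$. For each $k$, the unnormalized state before decoding satisfies

$$\tau_{R^nQ_kB_0}\preceq|Q_k|\,\mathbb 1_{Q_k}\otimes\tau_{R^nB_0}\preceq|Q_k|\,\mathbb 1_{Q_k}\otimes\chi_R^{\otimes n}\otimes\omega_{B_0}.$$

Decoding and summing over short messages gives a state $\sigma_n$ with

$$v_{R^nB^n}\preceq\tfrac43e^{nI^\star+\kappa na}\,\chi_R^{\otimes n}\otimes\sigma_n,\qquad\operatorname{rank}v_{R^nB^n}\le e^{nS(E)+\eta na}.\tag{B2}$$

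Let $\tau_R$ and $\tau_B$ be the pinchings of $\chi_R^{\otimes n}$ and $\sigma_n$ with respect to $\rho_R^{\otimes n}$ and $\rho_B^{\otimes n}$. The pinching inequality gives $\chi_R^{\otimes n}\otimes\sigma_n\preceq\mathrm{poly}(n)\,\tau_R\otimes\tau_B$. For $X\in\{R,B\}$, let $G_X$ project onto the joint eigenspaces on which $\tau_X\le e^{\eta na}\rho_X^{\otimes n}$. Then $\operatorname{Tr}\rho_X^{\otimes n}(\mathbb 1-G_X)\le e^{-\eta na}$, and

$$\operatorname{Tr}\chi_X^{\otimes n}(\mathbb 1-G_X)\le e^{-\eta na/2}\big(\operatorname{Tr}\chi_X\rho_X^{-1}\chi_X\big)^{n/2}\le e^{-\eta na/2+O(na^2)},$$

where we used the Cauchy–Schwarz inequality and then $\chi_X-\rho_X=O(a)$.

The projector $G=G_R\otimes G_B$ commutes with $K_n$. Bounding a trace by the rank times the operator norm, we get from Eq. (B2)

$$\|\Theta_{\kappa+4\eta}Gv\|^2\le\mathrm{poly}(n)\,e^{nS(E)+\eta na}\,e^{nI^\star+(\kappa+2\eta)na}\,e^{-nS(R)-nS(B)-(\kappa+4\eta)na}=\mathrm{poly}(n)\,e^{-\eta na}.$$

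The square roots of the last two bounds are $o(\varepsilon_n)$, so Eq. (B1) follows.

**Step 2: unitary displacements.** Let $\mathsf D$ be a unitary on $RB$ with $\|\mathsf D-\mathbb 1\|=O(a)$, and put $K'=\mathsf D^\dagger K\mathsf D$. We claim that

$$\langle\psi,K'\psi\rangle\le-(\kappa+7\eta)a\quad\Longrightarrow\quad\|\Theta_{-\eta}M(\mathsf D\chi)^{\otimes n}\|\le3\varepsilon_n .\tag{B3}$$

Let $\Phi_n=\Phi\big(((\kappa+5\eta)na-K_n)/\sqrt{na}\big)$. By Eq. (B1),

$$\|(\mathbb 1-\Phi_n)M\chi^{\otimes n}\|\le2\varepsilon_n+e^{-\eta^2na/2}.$$

Since $M$ is a contraction that acts only on $E^n$, it remains to bound $\|\Theta_{-\eta}\mathsf D^{\otimes n}\Phi_n\chi^{\otimes n}\|$. Put $s=\sqrt a$. By $\|\Theta_{-\eta}e^{-sK_n}\|\le e^{s\eta na}$ and Eq. (7), this norm is at most

$$\frac{e^{s(\kappa+6\eta)na+nas^2/2}}{2\pi s}\int e^{-na\xi^2/2}\,\big\|e^{sK'}e^{-sK}e^{-i\xi K}\chi\big\|^n\,d\xi .$$

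Duhamel's formula gives $e^{sK'}e^{-sK}=\mathbb 1+s(K'-K)+O(s^2a)$. Moreover, $K'-K=O(a)$, $\langle\psi,K\psi\rangle=0$ and $e^{-i\xi K}\chi=\psi+O(a+|\xi|)$. So the single-copy norm in the integrand is at most

$$\exp\big(-sa(\kappa+7\eta)+O(s^2a+sa|\xi|)\big).$$

The whole expression is then at most $\exp(-\eta na^{3/2}+O(na^2))=o(\varepsilon_n)$. This proves Eq. (B3).

**Step 3: perturbed displacements.** Let $g$ range over a bounded set of vectors on $RBE$ with

$$g\perp\psi,\qquad\operatorname{Re}\langle g,Z\psi\rangle=0\ \text{ for all }Z\in\mathcal Z,\qquad2\operatorname{Re}\langle g,\ell\rangle\le-\kappa_1 .\tag{B4}$$

We claim that if $\|g'-g\|\le\delta$ with $\delta$ small, then

$$\|\Theta_{-\eta}M(\psi+ag')^{\otimes n}\|\le e^{-(1-O(\delta)-o(1))na^2}\,\|\psi+ag'\|^n .\tag{B5}$$

We first decompose $g$. Put $\partial g=\operatorname{Tr}_{RB}(|g\rangle\langle\psi|+|\psi\rangle\langle g|)$. By Eq. (B4), $\partial g$ is traceless and orthogonal to $\mathcal Z$.

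- For a known source, the orthogonal complement of $\mathcal Z$ is $\mathbb R\rho_E$. So $\partial g=0$, and we put $Y=0$.
- For arbitrary inputs, it is the image of the Hermitian operators under $\mathcal N^c$. As $\phi$ is invertible, $\partial g=\partial(Y\psi)$ for some Hermitian $Y$ on $R$.

Regard vectors as matrices from $E$ to $RB$, so that $\psi$ is injective. The equation $\partial(g-Y\psi)=0$ says that the operator $H$ defined on the range of $\psi$ by $iH\psi=g-Y\psi$ is symmetric. Extend it to a Hermitian operator on $RB$. Both $H$ and $Y$ can be chosen real-linear in $g$, hence bounded. Their means vanish because $g\perp\psi$. By Lemma III.5(e) and Eq. (B4),

$$\langle\psi,i[K,H]\psi\rangle=2\operatorname{Re}\langle iH\psi,\ell\rangle\le-\kappa_1 .\tag{B6}$$

Let $\chi=e^{aY}\psi/\|e^{aY}\psi\|$. Then $e^{iaH}\chi=\psi+ag+O(a^2)$, and the marginal of this vector on $E$ is close to the invertible state $\rho_E$. Hence there are Hermitian contractions $H_1,H_2$ on $RB$ and $0<\epsilon=O(\delta+a)$ such that

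$$\psi+ag'=\chi_\epsilon,\qquad\text{where}\quad\chi_\zeta=e^{a(i\epsilon H_1+\zeta H_2)}e^{iaH}\chi .$$

On the half-disc $|\zeta|\le r$, $\operatorname{Re}\zeta\ge0$, consider the subharmonic function

$$h(\zeta)=\log\|\Theta_{-\eta}M\chi_\zeta^{\otimes n}\|-na\operatorname{Re}\zeta\,\langle\psi,H_2\psi\rangle .$$

For imaginary $\zeta$ we have $\chi_\zeta=\mathsf D\chi$ with $\mathsf D$ unitary, and Eq. (B6) gives $\langle\psi,K'\psi\rangle\le-a(\kappa_1-O(r+\epsilon+a))$. Fix a small $r$, and take $\delta$ so small that $\epsilon\le r/2$. Then Eq. (B3) applies, so $h\le\log3\varepsilon_n$ on the diameter.

Differentiating in $\operatorname{Re}\zeta$ shows that

$$\log\|\chi_\zeta\|=a\operatorname{Re}\zeta\,\big(\langle\psi,H_2\psi\rangle+O(a)\big).\tag{B7}$$

Thus $h\le O(na^2)$ on the arc. Seen from $\epsilon$, the arc has harmonic measure $O(\epsilon)$. Therefore

$$h(\epsilon)\le(1-O(\epsilon))\log3\varepsilon_n+O(\epsilon na^2).$$

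Together with Eq. (B7), this proves Eq. (B5).

**Step 4: the dual analytic function.** We show that

$$\|\Theta_{-\eta}M\psi^{\otimes n}\|\le e^{-cna^2}.\tag{B8}$$

If $W=0$, then $\kappa+4\eta<-\eta$, and this follows from Eq. (B1). So let $W>0$.

The functions $\mathsf P_+w$ in Eq. (8) form a convex subset of the Hardy space with values in $\psi^\perp$. Let $g_0$ be the element of least norm in its closure. Then $\|g_0\|_{L^2}^2=W/2$, and $\operatorname{Re}\langle g_0,w\rangle\ge W/2$ for every admissible $w$. Varying $Z$ and $s$ shows that, for almost every $t\in\Gamma$,

$$\operatorname{Re}\langle g_0(t),Z\psi\rangle=0\ \text{ for all }Z\in\mathcal Z,\qquad\operatorname{Re}\langle g_0(t),\ell\rangle\ge W/2 .$$

Let $g$ be the convolution of $-(\kappa_1/W)g_0$ with a smooth probability density of small support. Then $g$ is analytic, and it is bounded and continuous on the closed half-plane. It satisfies Eq. (B4) on an interval $\Gamma'\subset\Gamma$ whose length is as close to $1$ as we wish. Since $\kappa_1^2<4W$, we can arrange that

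$$\|g\|_{L^2}^2\le\frac{\kappa_1^2}{2W}<2|\Gamma'| .$$

Apply Eq. (6) to

$$f(z)=\Theta_{-\eta}M\big(\psi+a\,\mathsf b_y(z)g(z)\big)^{\otimes n}.$$

For all real $t$ we have $\|f(t)\|^2\le(1+a^2\|g(t)\|^2)^n$. On $\Gamma'$, Eq. (B5) applies with $\delta=O(1/y)$. Since $\mathsf b_y(iy)=0$, we obtain

$$\frac{\log\|\Theta_{-\eta}M\psi^{\otimes n}\|^2}{na^2}\le\int p_y\|g\|^2-\big(2-O(1/y)\big)\int_{\Gamma'}p_y+o(1).$$

Multiplied by $\pi y$, the sum of the first two terms on the right tends to $\|g\|_{L^2}^2-2|\Gamma'|<0$ as $y\to\infty$. Fixing a large $y$ proves Eq. (B8).

Finally, Hoeffding's inequality gives

$$\|(\mathbb 1-\Theta_{-\eta})M\psi^{\otimes n}\|\le\|(\mathbb 1-\Theta_{-\eta})\psi^{\otimes n}\|\le e^{-cna^2}.$$

Combining this with Eqs. (B8) and (B1) gives $p\le e^{-cna^2}$. ∎

## Appendix C: Technical lemmas

### 1. Proof of Lemma III.5

For a known source take $\alpha=\phi$ and $\sigma=\rho_B$. Now let $\mathfrak S=\mathcal S(A)$. With $D$ the relative entropy and $\sigma$ invertible, put

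$$I_\sigma(\phi)=S(\phi)-S(\mathcal N^c(\phi))-\operatorname{Tr}\mathcal N(\phi)\log\sigma=I(\phi)+D(\mathcal N(\phi)\|\sigma).$$

This is concave in $\phi$ and convex in $\sigma$, so $\inf_\sigma\max_\phi I_\sigma(\phi)=I^\star$. The infimum is attained at an invertible $\sigma$, because $\mathcal N(\mathbb 1)$ is invertible. Fix this $\sigma$. Every $\phi\in\Pi$ maximizes $I_\sigma$ and satisfies $\mathcal N(\phi)=\sigma$.

*Part (c).* The function $I$ is continuous and concave, so $\Pi$ is compact and convex. On $\Pi$ the difference $S(\phi)-S(\mathcal N^c(\phi))$ is constant. If two points of $\Pi$ had the same image under $\mathcal N^c$, then $S$ would be constant on the segment joining them. This contradicts strict concavity.

*Singular maximizers.* The following splitting is related to the input blocks of [5]. Let $\phi$ maximize $I_\sigma$, with support projector $P_A\ne\mathbb 1$, and let $P_E$ be the support projector of $\rho_E$. Let $\phi'$ be maximally mixed on the kernel of $\phi$, and put $q=\operatorname{Tr}\mathcal N^c(\phi')(\mathbb 1-P_E)$.

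Along $(1-x)\phi+x\phi'$, the input entropy increases by $x\log(1/x)+O(x)$. Pinching with $P_E$ shows that the entropy of $E$ increases by at most $qx\log(1/x)+O(x)$. Maximality forces $q=1$, which means

$$UP_A=P_EU.\tag{C1}$$

*Part (d).* By Eq. (C1), $Z\in\mathcal Z$ implies $P_EZP_E\in\mathcal Z$, and these compressions form exactly the space $\mathcal Z$ of the restricted channel. Compressing $Z$ replaces $w$ by $P_Ew$, which does not increase the objective in Eq. (8).

*Part (a).* The gradient of $I_\sigma$ at an invertible $\alpha$ is

$$G(\alpha)=U^\dagger(\log\alpha_E-\log\sigma)U-\log\alpha .$$

It is invariant under rescaling $\alpha$, and $U^\dagger U'(0)=G(\alpha)-I^\star$. We show by induction on $|A|$, for any fixed invertible $\sigma$, that $G(\alpha)\preceq\max I_\sigma$ for some invertible $\alpha$.

If a maximizer $\phi$ is invertible, stationarity gives $G(\phi)=I_\sigma(\phi)\mathbb 1$. Otherwise, take $\alpha'$ from the induction hypothesis on the kernel of $\phi$, and put $\alpha=\frac12(\phi\oplus\alpha')$. By Eq. (C1), $G(\alpha)$ is the direct sum of the corresponding operators for the two restricted channels. Both satisfy the bound.

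*Part (b).* For $\phi\in\Pi$,

$$\operatorname{Tr}\phi\,G(\alpha)=I^\star+D(\phi\|\alpha)-D(\rho_E\|\alpha_E).$$

By (a), equality holds in the data processing inequality for $\mathcal N^c$. Petz's equality condition [21, Theorem 5.1] then states that

$$U^\dagger\alpha_E^{-i\xi}\rho_E^{i\xi}U=\alpha^{-i\xi}\phi^{i\xi}\qquad\text{for real }\xi .$$

The right side is isometric on the support of $\phi$, and $\alpha_E^{-i\xi}\rho_E^{i\xi}$ is a contraction. Hence $\alpha_E^{-i\xi}\rho_E^{i\xi}UP_A=U\alpha^{-i\xi}\phi^{i\xi}$. Equivalently, $\alpha_E^{i\xi}U\alpha^{-i\xi}P_A=\rho_E^{i\xi}U\phi^{-i\xi}$. This proves (b) for imaginary $\zeta$, and both sides of (b) are entire.

*Part (e).* By (a) and (b), $U^\dagger U'(0)$ is negative semidefinite and has mean zero in the invertible state $\phi$. So it vanishes, and $\langle Y\psi,\ell\rangle=\langle\phi|Y^\dagger\otimes U^\dagger U'(0)|\phi\rangle=0$. ∎

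### 2. Proof of Lemma III.6

We use the protocol of [15] with a weighted-norm estimate of the kind developed in [22]. Let $N=\lceil\lambda/\delta^4\rceil$ and $\Xi=\tau_R\otimes\tau_B^{\otimes N}$. Put

$$\Delta_j=(u_{RB_j}-u_R\otimes\tau_{B_j})\otimes\tau_B^{\otimes(N-1)},\qquad j=1,\dots,N.$$

Since $\operatorname{Tr}_{B_j}\Delta_j=0$, these operators are orthogonal to each other and to $u_R\otimes\tau_B^{\otimes N}$ for the inner product $\operatorname{Tr}X\Xi^{-1/2}Y\Xi^{-1/2}$. Domination bounds each squared norm by $\lambda$. By Hölder's inequality, this norm dominates the trace norm. Hence $\|N^{-1}\sum_j\Delta_j\|_1\le\delta^2$, and

$$P\Big(\frac1N\sum_ju_{RB_j}\otimes\tau_B^{\otimes(N-1)},\ u_R\otimes\tau_B^{\otimes N}\Big)\le\delta .$$

The parties share $N$ purifications of $\tau_B$. By Uhlmann's theorem, the sender can bring the joint state within distance $\delta$ of a purification of the mixture in which she holds $j$. She measures $j$ and sends it by superdense coding, and the receiver outputs $B_j$. ∎

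### 3. The optimal measure in Proposition IV.3

**Lemma C.1.** *For all real $u$, $N_\beta\,\mathsf E(\delta_u,\mu^\star)\ge\beta/\pi$, with equality at the points $u_k=k\pi/\beta$.*

**Proof.** The addition formula for $\cosh$ gives $N_\beta\,\mathsf E(\delta_u,\mu^\star)=\sin(\beta u)F(u)$, where

$$F(u)=\sum_{k\in\mathbb Z}(-1)^k\big(\coth\pi(u-u_k)+\tanh\pi u_k\big).$$

The function $F$ is meromorphic and has period $i$. It changes sign under $u\mapsto u+\pi/\beta$, because the sum $\sum_k(-1)^k(\tanh\pi u_k-\tanh\pi u_{k+1})$ vanishes by the symmetry $k\mapsto-1-k$. Its poles are simple and lie at $u_k+im$ for $k,m\in\mathbb Z$, with residues $(-1)^k/\pi$.

The function $\frac\beta\pi\sum_{m\in\mathbb Z}1/\sin\beta(u+im)$ has the same properties. The difference of the two is entire, bounded and changes sign under a translation, so it is zero. Pairing $m$ with $-m$, we obtain for real $u$

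$$\sin(\beta u)F(u)=\frac\beta\pi\Big(1+\sum_{m\ge1}\frac{2\sin^2(\beta u)\cosh(m\beta)}{|\sin\beta(u+im)|^2}\Big).$$

The sum is non-negative and vanishes at every $u_k$. ∎
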